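\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Linear Convergence of Variance-Reduced Stochastic Gradient\\
with Logarithmic Dependence on Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced stochastic gradient methods are a standard tool for fitting
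linear models. Gong and Ye proved that they converge linearly over polyhedra even
when the objective is not strongly convex, as long as the loss is strongly convex
on compact sets. Their complexity is proportional to the inverse curvature of the
loss, which can be exponentially large in logistic regression. Acceleration reduces
this factor to its square root. We reduce it to a logarithm for all losses that are
sums over the samples. If the curvature assumption is dropped altogether, our method
still reaches accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ passes over the data.
In both cases the factor in front of the logarithms depends only on the data and
constraint matrices. The proof replaces the semi-strong convexity inequality by a
Dual Error Bound (DEB), which holds for every smooth separable convex loss in both
the constrained and the regularized setting. We exploit the DEB by cycling through
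well-conditioned subproblems at geometrically decreasing scales. The iterates need
not be assumed bounded, and the result extends to non-smooth losses and to linear
programs.
\end{abstract}

\section{Introduction}
Many learning problems ask for a minimizer of $h(Xw)+q^Tw$ over a polyhedron, where
$X$ is a data matrix with $n$ rows and $h$ is a convex loss. When $n$ is large,
variance-reduced methods such as SVRG \cite{jz}, Prox-SVRG \cite{xz} and SAGA
\cite{saga} are attractive: they read one row per step and converge linearly on
strongly convex objectives. Gong and Ye \cite{gy} showed that it is enough for $h$
to be strongly convex on compact sets. From Hoffman's bound \cite{hoffman} they
derived a Semi-Strongly Convex (SSC) inequality, now usually called quadratic
growth, with some modulus $\beta$. This gave the complexity
$O((n+L/\beta)\log(1/\epsilon))$, where $L$ is the average smoothness constant.
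Later work established such inequalities for more problems \cite{zs,dl}, used them
in more algorithms \cite{nng,qqr}, and adapted to unknown growth
\cite{xly,fq,jtz}. The best dependence on $\beta$ known to us is
$O((n+\sqrt{nL/\beta})\log(1/\epsilon))$, attained by restarted accelerated methods
\cite[Theorem 3]{varag}. Without a growth condition, the corresponding bound is of
order $\sqrt{n/\epsilon}$ for small $\epsilon$ \cite{varag,vrada}. For black-box
finite sums neither square root can be improved \cite{ws}. However, $\beta$ mixes
the geometry of the matrices with the curvature of the loss. The latter can be
exponentially small, as in logistic regression, or zero. This raises a question: can
a variance-reduced method use the linear structure of the model so that it pays for
the geometry but hardly at all for the curvature?

In this paper we give a positive answer when $h(u)=\sum_ih_i(u_i)$. We introduce a
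Multiscale Variance-Reduced Gradient (MVRG) method. After an initial phase, it halves
its bound on the expected error every
\[
O\Big(\big(n+\chi\textstyle\sum_i\|x_i\|\big)\log\kappa\Big)\quad\text{steps},
\qquad \kappa=2+\chi\|X\|_F+L/\beta .
\]
Here $x_i^T$ are the rows of $X$, and $\chi$ is a Hoffman-type constant of the data
and constraint matrices that is no larger than the estimate given in \cite{gy}. The
loss, the vector $q$ and the right-hand sides of the constraints enter only through
the logarithm. If there is no SSC inequality, the same bound holds down to accuracy
$\epsilon$ with $\beta$ of order $\epsilon$. Compared with \cite{gy}, we drop the
curvature and boundedness assumptions and add two requirements. The loss must be
separable, as it is in all the examples of \cite{gy}. Each step also solves a
monotone equation in one real variable, as dual coordinate methods do.

The closest result that we know is due to Cole, Hertrich, Tao and V\'egh \cite{chtv}.
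It is a deterministic first-order method for linear programming whose complexity is
polynomial in the dimensions and in the circuit imbalance of the matrix, and
polylogarithmic in the remaining data. The principle that separable convex problems
are governed by their matrix goes back to the algorithms of \cite{hs,km}, which rely
on linear programming or combinatorial subroutines. Newton methods avoid polynomial
dependence on curvature for special losses \cite{mbr}, at the cost of solving linear
systems. Several of our ingredients are borrowed. For weighted least squares, our
error bound is the bound on scaled pseudoinverses of Stewart \cite{stewart} and Todd
\cite{todd}. Our subproblems are those of the proximal method of multipliers
\cite{pmm}, and we solve them by the stochastic primal-dual method of
\cite{spdc,spdhg}. Geometric schedules occur in smoothing with a moving dual center
\cite{tafc}, in recursive regularization \cite{az}, and in the parameter cycles of
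alternating direction methods \cite{pr}. Our contribution is the way the scales are
coupled, the potential argument of Lemma~\ref{lem:epoch}, and the resulting
complexity bounds.

\section{Linear Convergence of MVRG}
This section describes the problems, defines the inequality that replaces SSC, and
states the algorithm and its guarantees. Section~\ref{sec:proof} contains the main
proofs. Vector norms are Euclidean, $h^*$ is the convex conjugate of $h$, and
$\prox_\phi(x)=\arg\min_u\{\phi(u)+\frac12\|u-x\|^2\}$.

\subsection{Optimization Problems, Assumptions and Examples}
\textbf{Constrained Problems}: Let $X\in\R^{n\times d}$ be nonzero. The first problem
is
\begin{equation}\label{eq:con}
\min_{w\in\W}\ \{f(w)=h(Xw)+q^Tw\},
\end{equation}
under two assumptions.
\begin{itemize}
\item[\textbf{A1}] $h(u)=\sum_{i=1}^nh_i(u_i)$, where each $h_i:\R\to\R$ is convex and
$h_i'$ is $\ell$-Lipschitz, with $\ell>0$.
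\item[\textbf{A2}] $\W=\{w:Cw\le b\}$, and the problem has a solution.
\end{itemize}
We write \textbf{SC} for the further condition, imposed in \cite{gy}, that $h$ is
strongly convex on every compact convex set. It is assumed only where we say so. The
function $f$ is the average of the components $nh_i(x_i^Tw)+q^Tw$, whose smoothness
constants $n\ell\|x_i\|^2$ have mean
\[
L=\ell\|X\|_F^2 .
\]

\textbf{Example 1 (Constrained Problems)}: Least squares and logistic regression over
a polytope, and the dual linear SVM, satisfy \textbf{A1}, \textbf{A2} and \textbf{SC}.
The Huber and squared hinge losses satisfy \textbf{A1} but not \textbf{SC}. The same
is true of the loss $|u-y_i|^p$ with $p>2$, continued quadratically outside a bounded
interval. For this last loss the SSC inequality can fail.

\medskip
\textbf{Regularized Problems}: The second problem is
\begin{equation}\label{eq:reg}
\min_{w\in\R^d}\ \{F(w)=h(Xw)+r(w)\},
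\end{equation}
where $r$ is proper, closed and convex and a solution exists. Besides \textbf{A1} we
use one of the following.
\begin{itemize}
\item[\textbf{B1}] The epigraph of $r$ is a polyhedron
$\{(w,\varpi):C(w;\varpi)\le b\}$.
\item[\textbf{B2}] $r(w)=q^Tw+\sum_k\psi_k(c_k^Tw)$, where $c_k^T$ are the rows of a
matrix $C$ and each $\psi_k$ is proper, closed and convex on $\R$. Some $w\in\dom r$
has $c_k^Tw$ in the relative interior of $\dom\psi_k$ for every non-polyhedral
$\psi_k$.
\end{itemize}

\textbf{Example 2 (Regularized Problems)}: Assumption \textbf{B1} is that of
\cite{gy} and covers the $\ell_1$ and $\ell_{1,\infty}$ norms. Assumption \textbf{B2}
adds non-polyhedral regularizers such as $\|Cw\|_p^p$ for $p>1$ and the negative
entropy.

\medskip
We regard \eqref{eq:con} as the case of \eqref{eq:reg} in which $r$ is $q^Tw$ plus
the indicator function of $\W$. Let $\W^\star$ be the solution set and $F^\star$ the
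optimal value. Let $A$ be the matrix whose rows $a_i^T$ are those of $X$ followed by
those of $C$. Under \textbf{B1}, a zero column is first appended to $X$. Define
\begin{equation}\label{eq:chi}
\chi=\max\big\{\|(z_1,\dots,z_n)\|:\ \|A^Tz\|\le1,\
\text{the rows $a_i^T$ with $z_i\ne0$ are linearly independent}\big\}.
\end{equation}
This number is finite and depends only on $X$ and $C$.

\subsection{Dual Error Bound (DEB) Inequality}
Let $w^\star\in\W^\star$ and $v^\star=\nabla h(Xw^\star)$, so that
$-X^Tv^\star\in\partial r(w^\star)$. Since $h$ is convex and $\ell$-smooth,
\begin{equation}\label{eq:coco}
\frac1{2\ell}\|\nabla h(Xw)-v^\star\|^2
\le h(Xw)-h(Xw^\star)-\ip{v^\star}{X(w-w^\star)}\le F(w)-F^\star .
\end{equation}
In particular, $v^\star$ does not depend on the choice of $w^\star$.

\begin{definition}
Problem \eqref{eq:reg} satisfies the DEB with constant $\theta$ if
\[
\|\nabla h(Xw)-v^\star\|\le\theta\|g\|
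\qquad\text{for all $w$ and all } g\in\partial F(w).
\]
\end{definition}

The DEB makes no claim about the distance from $w$ to $\W^\star$. For that distance we
need only a crude estimate, because it will appear inside logarithms. Fix a starting
point $\tilde w^0\in\dom r$, and put $\Delta_0=F(\tilde w^0)-F^\star$ and
$\mathcal L=\{w:F(w)\le F(\tilde w^0)\}$. We use any $\beta>0$ and $\epsilon_0\ge0$
such that
\begin{equation}\label{eq:ssc}
\frac\beta2\dist(w,\W^\star)^2\le F(w)-F^\star+\epsilon_0
\qquad\text{for all }w\in\mathcal L .
\end{equation}
Lemma~\ref{lem:level} in Supplement~\ref{app:aux} provides two choices. First, there
is always a finite $R>0$ with $\dist(w,\W^\star)\le R$ on $\mathcal L$, so every
$\epsilon_0>0$ is allowed with $\beta=2\epsilon_0/R^2$. Second, for problem
\eqref{eq:con} under \textbf{SC}, we may take $\epsilon_0=0$ and the modulus of
\cite{gy},
\begin{equation}\label{eq:beta}
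\frac1\beta=\theta_H^2\Big(\frac{1+2\|v^\star\|^2}{\mu}+\Delta_0\Big).
\end{equation}
Here $\mu$ is the modulus of $h$ on a certain compact set, and $\theta_H$ is a Hoffman
constant for the rows of $C$, $X$ and $q^T$.

\subsection{Algorithm and Main Results}
\textbf{MVRG for solving \eqref{eq:con}}: The method has two parameters, a number
$T>0$ and an integer $J\ge0$. An epoch starts from a snapshot $(\tilde w,\tilde v)$,
where $\tilde v$ estimates $v^\star$, and runs through stages $j=0,\dots,J$ with
\[
\gamma_j=2^{J-j}/\ell,\qquad \delta_j=\gamma_j-1/\ell,\qquad t_j=T^2\gamma_j .
\]
Set $w_{-1}=\tilde w$. Stage $j$ computes an approximate saddle point $(w_j,v_j)$ of
\begin{equation}\label{eq:stage}
\begin{gathered}
\min_w\max_v\ P(w)+\ip{v}{Xw}-\sum_{i=1}^nQ_i(v_i),\\
P(w)=r(w)+\frac{\|w-w_{j-1}\|^2}{2t_j},\qquad
Q_i(s)=h_i^*(s)+\frac{\delta_j}2(s-\tilde v_i)^2 .
\end{gathered}
\end{equation}
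(The subscript $i$ always denotes a coordinate or a row, and $j$ a stage.) This is a
proximal step of length $t_j$ on a smoothed objective. The smoothing disappears at the
last stage, where $\delta_J=0$. The function $P$ is $(1/t_j)$-strongly convex and each
$Q_i$ is $\gamma_j$-strongly convex. The product of these moduli is always $T^{-2}$,
so all stages are equally well conditioned. The inner loop uses
\begin{equation}\label{eq:inner}
\begin{gathered}
\nu_i=2+T\|x_i\|,\qquad N=\sum_{i=1}^n\nu_i,\qquad p_i=\nu_i/N,\qquad
m=\lceil7N\rceil,\\
\alpha=1-\frac1N,\qquad \eta=\frac{t_j}{2(N-1)},\qquad
\sigma_i=\frac1{2\gamma_j(\nu_i-1)} .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{MVRG: Multiscale Variance-Reduced Gradient}\label{alg}
Given $\tilde w^0\in\dom r$, $T$ and $J$, set $\tilde v^0=\nabla h(X\tilde w^0)$\;
\For{$k=1,2,\dots$}{
  $w_{-1}=\tilde w^{k-1}$,\quad $v_{-1}=\tilde v=\tilde v^{k-1}$,\quad $g_{-1}=0$\;
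  \For{$j=0,\dots,J$}{
    $w\leftarrow w_{j-1}-t_jg_{j-1}$,\quad $v\leftarrow v_{j-1}$,\quad
    $\xi\leftarrow X^Tv$,\quad $\zeta\leftarrow0$\;
    \For{$m$ steps}{
      $w\leftarrow\prox_{\eta P}\big(w-\eta(\xi+\alpha\zeta)\big)$\;
      Draw $i$ with probability $p_i$ and set
      $s\leftarrow\prox_{\sigma_iQ_i}(v_i+\sigma_ix_i^Tw)-v_i$\;
      $v_i\leftarrow v_i+s$,\quad $\xi\leftarrow\xi+sx_i$,\quad
      $\zeta\leftarrow sx_i/p_i$\;
    }
    $(w_j,v_j)=(w,v)$,\quad $g_j=(w_{j-1}-w_j)/t_j$\;
  }
  $w^+=\prox_{r/L}\big(w_J-X^T\nabla h(Xw_J)/L\big)$\;
  Set $\tilde v^k=v_J$, and let $\tilde w^k$ minimize $F$ over
  $\{\tilde w^{k-1},w^+\}$\;
}
\end{algorithm}

The direction $\xi+\alpha\zeta$ is a gradient estimator of SAGA type. A \emph{step}
uses $O(d)$ arithmetic operations, one projection onto $\W$, and one scalar proximal
map. The latter returns $h_i'(u)$, where $u$ is the root of the increasing equation
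\begin{equation}\label{eq:scalar}
u+\delta_j(h_i'(u)-\tilde v_i)+(h_i'(u)-v_i)/\sigma_i=x_i^Tw .
\end{equation}
The other lines take $O(1)$ passes over the data per stage. Since $m\ge14n$, they do
not affect the order of the cost.

\begin{theorem}\label{thm:con}
Under \textbf{A1} and \textbf{A2}, problem \eqref{eq:con} satisfies the DEB with
constant $\chi$. Let $\theta$ be this or any other DEB constant, let
$(\beta,\epsilon_0)$ satisfy \eqref{eq:ssc}, and choose
\begin{equation}\label{eq:par}
T\ge\max\{8\theta,\ 1/\|X\|_F\},\qquad
2^J\ge\max\{T^2\|X\|_F^2,\ 168L/\beta\}.
\end{equation}
Then the snapshots of Algorithm~\ref{alg} are feasible, and for all $k\ge1$
\begin{equation}\label{eq:rate}
\E[F(\tilde w^k)-F^\star]\le2^{J+7-k}\Delta_0+\epsilon_0/2 .
\end{equation}
With the smallest such $T$ and $J$, any positive expected accuracy
$\epsilon\in[\epsilon_0,\Delta_0]$ is reached within
\begin{equation}\label{eq:cost}
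O\Big(\Big(n+\theta\sum_{i=1}^n\|x_i\|\Big)\,\log\kappa\,
\log\frac{\kappa\Delta_0}{\epsilon}\Big)\quad\text{steps},
\qquad\kappa=2+\theta\|X\|_F+\frac L\beta ,
\end{equation}
where the implied constant is absolute. In particular:
\begin{itemize}
\item[(a)] Under \textbf{SC} the convergence is linear, with $\epsilon_0=0$ and
$\beta$ as in \eqref{eq:beta}.
\item[(b)] Without \textbf{SC} or any growth condition, \eqref{eq:cost} holds with
$\kappa=2+\theta\|X\|_F+LR^2/\epsilon$.
\end{itemize}
\end{theorem}

To compare with earlier bounds, let $\theta_H$ be the explicit estimate of
\cite[Remark 4]{gy}, namely the largest norm of the pseudoinverse of a set of
independent rows. Then $\chi\le\theta_H$. (This also holds for the sharper constant
of \cite[Lemma 7]{gy} when the rows of $C$ come in opposite pairs, as they do for boxes
and polyhedral norm balls.) Put $\Gamma=\theta_H\|X\|_F$ and write \eqref{eq:beta} as
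$L/\beta=\Gamma^2\kappa_h$, so that $\kappa_h\ge\ell/\mu$. Since
$\sum_i\|x_i\|\le\sqrt n\|X\|_F$, the bounds as $\epsilon\to0$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & with \textbf{SC} & without a growth condition\\
\hline
Gong and Ye \cite{gy} & $(n+\Gamma^2\kappa_h)\log\frac1\epsilon$ & not covered\\
Accelerated \cite{varag,vrada}
 & $(n+\sqrt n\,\Gamma\sqrt{\kappa_h})\log\frac1\epsilon$
 & $\sqrt{nLR^2/\epsilon}$\\
Theorem~\ref{thm:con}
 & $(n+\sqrt n\,\Gamma)\log(2\Gamma\kappa_h)\log\frac1\epsilon$
 & $(n+\sqrt n\,\Gamma)\log^2\frac1\epsilon$\\
\hline
\end{tabular}
\end{center}
Like $\theta_H$, the constant $\chi$ can be very large for an unstructured matrix.
Supplement~\ref{app:rem} therefore also compares \eqref{eq:cost} with the accelerated
bound evaluated at the true SSC modulus of the instance.

\medskip
\textbf{MVRG for solving \eqref{eq:reg}}: Algorithm~\ref{alg} applies unchanged, and
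each step now evaluates a proximal map of $r$.

\begin{theorem}\label{thm:reg}
Under \textbf{A1} and either \textbf{B1} or \textbf{B2}, problem \eqref{eq:reg}
satisfies the DEB with constant $\chi$, and \eqref{eq:rate}, \eqref{eq:cost} and part
(b) of Theorem~\ref{thm:con} hold. Part (a) holds under \textbf{B1}, with $\theta_H$
computed for the epigraph formulation. More generally, \eqref{eq:rate} and
\eqref{eq:cost} hold for every problem \eqref{eq:reg} that satisfies \textbf{A1}, the
DEB with constant $\theta$, and \eqref{eq:ssc}.
\end{theorem}

The smoothness constant also enters only through logarithms. Smoothing and penalties
therefore cost very little.

\begin{corollary}\label{cor}
Let $\W$ be a polytope of diameter at most $R$. Each of the two tasks below can be done
in
\[
O\Big(\Big(n+\chi\sum_i\|x_i\|\Big)
\log^2\Big(2+\chi\|X\|_F+\frac{R(G\|X\|_F+\|q\|)}{\epsilon}\Big)\Big)
\quad\text{steps.}
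\]
\begin{itemize}
\item[(a)] Solve \eqref{eq:con} to expected accuracy $\epsilon$ when $h$ is separable,
convex and $G$-Lipschitz, but possibly non-smooth.
\item[(b)] Given a feasible linear program $\mathrm{OPT}=\min\{q^Tw:Xw=y,\ w\in\W\}$,
find $w\in\W$ with $\E[q^Tw]\le\mathrm{OPT}+\epsilon$ and
$\E\|Xw-y\|^2\le\epsilon^2$. Here $G=1$.
\end{itemize}
\end{corollary}

\section{Technical Proof}\label{sec:proof}
The argument has two independent parts. The DEB follows from the sign pattern that
separability imposes on differences of subgradients. The convergence proof then shows
that, under the DEB, one epoch does roughly the work of a proximal step of length
$t_0=2^JT^2/\ell$, although its cost is only linear in $J$.

\subsection{Proof of the DEB Inequality in Constrained and Regularized Settings}
Under \textbf{A2} or \textbf{B2} we can write
\begin{equation}\label{eq:sep}
F(w)=q^Tw+\sum_i\phi_i(a_i^Tw),\qquad
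\partial F(w)=\{q+A^Tz:\ z_i\in\partial\phi_i(a_i^Tw)\ \text{for all }i\}.
\end{equation}
Here $\phi_i=h_i$ for $i\le n$. The other $\phi_i$ are indicators of half-lines under
\textbf{A2}, and the functions $\psi_k$ under \textbf{B2}. The formula for $\partial F$
is the subdifferential sum and chain rule \cite[Theorems 23.8 and 23.9]{rock}, which
needs a relative interior condition only for the non-polyhedral terms.

\begin{lemma}[DEB for constrained problems]\label{lem:debc}
Under \textbf{A1} and \textbf{A2}, the DEB holds with $\theta=\chi$.
\end{lemma}
\begin{proof}
Let $g\in\partial F(w)$ and $w^\star\in\W^\star$. By \eqref{eq:sep}, we have
$g=q+A^Tz'$ and $0=q+A^Tz^\star$ with $z_i'\in\partial\phi_i(a_i^Tw)$ and
$z_i^\star\in\partial\phi_i(a_i^Tw^\star)$. Put $z=z'-z^\star$ and $s=A(w-w^\star)$.
Then $A^Tz=g$, and the first $n$ coordinates of $z$ form the vector
$\nabla h(Xw)-v^\star$. Monotonicity of each $\partial\phi_i$ gives $z_is_i\ge0$. For
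$i\le n$, differentiability of $h_i$ shows that $s_i=0$ implies $z_i=0$.

Consider the polyhedron
\[
\mathcal Z=\{y:\ A^Ty=g,\ \ y_iz_i\ge0\text{ for all }i,\ \
y_i=0\text{ whenever }z_i=0\}.
\]
It contains $z$ and contains no line. Hence $z=\bar z+\rho$, where $\bar z$ is a convex
combination of vertices of $\mathcal Z$ and $\rho$ lies in its recession cone. The rows
in the support of a vertex are linearly independent, since a dependence among them would
allow a small move in two opposite directions within $\mathcal Z$. By \eqref{eq:chi} and
convexity of the norm, $\|(\bar z_1,\dots,\bar z_n)\|\le\chi\|g\|$.

It remains to show that $\rho_i=0$ for $i\le n$. We have $A^T\rho=0$, and if
$\rho_i\ne0$ then $z_i$ is nonzero and has the same sign. So every product $\rho_is_i$ is
nonnegative. Their sum is $\ip{A^T\rho}{w-w^\star}=0$, so they all vanish. Now let
$i\le n$. If $s_i\ne0$, this gives $\rho_i=0$. If $s_i=0$, then $z_i=0$, and again
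$\rho_i=0$.
\end{proof}

\begin{lemma}[DEB for regularized problems]\label{lem:debr}
Under \textbf{A1} and either \textbf{B1} or \textbf{B2}, the DEB holds with
$\theta=\chi$.
\end{lemma}
\begin{proof}
The preceding proof used only \textbf{A1} and \eqref{eq:sep}, so it covers \textbf{B2}.
Under \textbf{B1} we pass, as in \cite{gy}, to the epigraph formulation: minimize
$h(Xw)+\varpi$ subject to $r(w)\le\varpi$. This problem satisfies \textbf{A1} and
\textbf{A2}, and its solutions are the pairs $(w^\star,r(w^\star))$ with
$w^\star\in\W^\star$. If $g\in\partial F(w)$ and $r(w')\le\varpi'$, then
\[
h(Xw')+\varpi'\ge F(w')\ge h(Xw)+r(w)+\ip{g}{w'-w}.
\]
Thus $(g,0)$ is a subgradient of the epigraph problem at $(w,r(w))$, and
Lemma~\ref{lem:debc} applies.
\end{proof}

\begin{remark}\label{rem:weaker}
The DEB is weaker than the SSC inequality. Suppose that
$F(w)-F^\star\ge\frac\beta2\dist(w,\W^\star)^2$ on all of $\dom r$. For
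$g\in\partial F(w)$, convexity gives $F(w)-F^\star\le\|g\|\dist(w,\W^\star)$, and
therefore $F(w)-F^\star\le2\|g\|^2/\beta$. By \eqref{eq:coco}, the DEB holds with
$\theta=2\sqrt{\ell/\beta}$. The converse fails for $w^4$ on $[-1,1]$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:con} and Theorem~\ref{thm:reg}}
The main step is the following estimate for one epoch. Its proof follows a difference of
two squared norms through the stages and uses the DEB only at the last one.

\begin{lemma}\label{lem:epoch}
Assume \textbf{A1}, the DEB with constant $\theta$, $T\ge8\theta$ and
$2^J\ge T^2\|X\|_F^2$. Run one epoch from a fixed snapshot $(\tilde w,\tilde v)$, and let
\[
S=\frac{\dist(\tilde w,\W^\star)^2}{t_0^2}+\frac{\|\tilde v-v^\star\|^2}{T^2}.
\]
Then $\E\|v_J-v^\star\|^2/T^2\le S/4$ and $\E[F(w^+)-F^\star]\le21t_0S$.
\end{lemma}
\begin{proof}
An epoch has finitely many outcomes, so all expectations below are finite. Let
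$(\hat w_j,\hat v_j)$ be the exact saddle point of stage $j$. It is determined before
that stage begins. Define
\[
\hat g_j=\frac{w_{j-1}-\hat w_j}{t_j},\quad
\hat y_j=\frac{\hat v_j-\tilde v}{T},\quad
y_j=\frac{v_j-\tilde v}{T},\quad
\hat z_j=(\hat g_j,\hat y_j),\quad z_j=(g_j,y_j),
\]
with $z_{-1}=\hat z_{-1}=0$. Let $w^\star$ be the solution nearest to $\tilde w$. Put
$g^\star=(\tilde w-w^\star)/t_0$ and $y^\star=(v^\star-\tilde v)/T$, so that
$S=\|g^\star\|^2+\|y^\star\|^2$. The optimality conditions of \eqref{eq:stage} are
\begin{equation}\label{eq:kkt}
\hat g_j-X^T\hat v_j\in\partial r(\hat w_j),\qquad
X\hat w_j-\delta_jT\hat y_j\in\partial h^*(\hat v_j).
\end{equation}

\emph{Step 1: errors of the inner loop.} Write $E_j=\E\|z_j-\hat z_j\|^2$ and
$D_j=\E\|\hat z_j-\hat z_{j-1}\|^2$. Let $\mathcal E$ and $\mathcal D$ be their sums over
$j=0,\dots,J$. The quantity $\|w-\hat w_j\|^2/t_j+\gamma_j\|v-\hat v_j\|^2$ equals
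$t_j\|z_{j-1}-\hat z_j\|^2$ at the start of stage $j$ and $t_j\|z_j-\hat z_j\|^2$ at its
end. By Lemma~\ref{lem:inner} in Supplement~\ref{app:aux} and $2e^{-7}<1/450$,
\[
E_j\le\tfrac1{450}\,\E\|z_{j-1}-\hat z_j\|^2\le\tfrac1{225}(E_{j-1}+D_j).
\]
Summing over $j$ and using $E_{-1}=0$ gives
\begin{equation}\label{eq:err}
\mathcal E\le\mathcal D/224 .
\end{equation}

\emph{Step 2: consecutive stages.} Let $H_j=\|\hat g_j\|^2-\|\hat y_j\|^2$. Fix $j\ge1$
and write $\Delta\hat g=\hat g_j-\hat g_{j-1}$, and likewise $\Delta\hat w$ and
$\Delta\hat y$. The operator $\partial r$ is monotone and $\partial h^*$ is
$(1/\ell)$-strongly monotone. Apply both facts to \eqref{eq:kkt} at $j$ and $j-1$ and add
the results. The terms that contain $X$ cancel, leaving
\begin{align*}
\ip{\Delta\hat g}{\Delta\hat w}
&\ge T^2\Big(\ip{\delta_j\hat y_j-\delta_{j-1}\hat y_{j-1}}{\Delta\hat y}
+\frac1\ell\|\Delta\hat y\|^2\Big)\\
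&=T^2\Big(\frac{\delta_j+\delta_{j-1}}2+\frac1\ell\Big)\|\Delta\hat y\|^2
-T^2\,\frac{\delta_{j-1}-\delta_j}2\big(\|\hat y_j\|^2-\|\hat y_{j-1}\|^2\big)\\
&=\frac{t_j}2\big(3\|\Delta\hat y\|^2-\|\hat y_j\|^2+\|\hat y_{j-1}\|^2\big).
\end{align*}
The last line uses $\gamma_{j-1}=2\gamma_j$. Since $t_{j-1}=2t_j$, we also have
\[
\Delta\hat w=-t_j\hat g_j+(w_{j-1}-\hat w_{j-1})
=-t_j\hat g_j-2t_j(g_{j-1}-\hat g_{j-1}).
\]
Substitute this, divide by $t_j/2$, and use
$2\ip{\Delta\hat g}{\hat g_j}=\|\hat g_j\|^2-\|\hat g_{j-1}\|^2+\|\Delta\hat g\|^2$. The
result is
\[
H_j-H_{j-1}+\|\Delta\hat g\|^2+3\|\Delta\hat y\|^2
\le-4\ip{\Delta\hat g}{g_{j-1}-\hat g_{j-1}}
\le\tfrac12\|\Delta\hat g\|^2+8\|g_{j-1}-\hat g_{j-1}\|^2 .
\]
Taking expectations,
\begin{equation}\label{eq:tele}
\E H_j-\E H_{j-1}+\tfrac12D_j\le8E_{j-1}.
\end{equation}

\emph{Step 3: the first stage.} Compare \eqref{eq:kkt} at $j=0$ in the same way with
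$-X^Tv^\star\in\partial r(w^\star)$ and $Xw^\star\in\partial h^*(v^\star)$. Since
$0\le T^2\delta_0\le t_0$,
\[
\ip{\hat g_0}{\hat w_0-w^\star}\ge T^2\delta_0\ip{\hat y_0}{\hat y_0-y^\star}
\ge-\tfrac14t_0\|y^\star\|^2 .
\]
The left side equals $t_0\ip{\hat g_0}{g^\star-\hat g_0}$, which is at most
$\frac12t_0(\|g^\star\|^2-\|\hat g_0\|^2)$. Hence $\|\hat g_0\|^2\le S$. The vector
$\hat z_0$ is not random, and $H_0+\frac12D_0\le\frac32\|\hat g_0\|^2\le\frac32S$. Add
\eqref{eq:tele} for $j=1,\dots,J$, and note that $8\mathcal E\le\mathcal D/4$ by
\eqref{eq:err}. This gives
\begin{equation}\label{eq:sum}
\E\|\hat g_J\|^2+\tfrac14\mathcal D\le\tfrac32S+\E\|\hat y_J\|^2 .
\end{equation}

\emph{Step 4: the last stage.} Because $\delta_J=0$, the conditions \eqref{eq:kkt} give
$\hat v_J=\nabla h(X\hat w_J)$ and $\hat g_J\in\partial F(\hat w_J)$. The DEB and
$T\ge8\theta$ yield $\|\hat y_J-y^\star\|\le\|\hat g_J\|/8$. Thus
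$\|\hat y_J\|^2\le2S+\|\hat g_J\|^2/32$, and \eqref{eq:sum} becomes
$\frac{31}{32}\E\|\hat g_J\|^2+\frac14\mathcal D\le\frac72S$. Together with
\eqref{eq:err},
\begin{equation}\label{eq:three}
\E\|\hat g_J\|^2\le4S,\qquad \mathcal D\le14S,\qquad \mathcal E\le S/16 .
\end{equation}
The first claim follows, since
$\E\|y_J-y^\star\|^2\le2\mathcal E+\frac1{32}\E\|\hat g_J\|^2\le S/4$.

\emph{Step 5: the objective value.} Let $\bar t_j=t_j+\dots+t_J\le2t_j$. By the
definitions and summation by parts,
\[
\hat w_J-w^\star=t_0g^\star-\sum_{j=0}^J\bar t_j(\hat g_j-\hat g_{j-1})
-\sum_{j=0}^{J-1}t_j(g_j-\hat g_j).
\]
Apply the Minkowski and Cauchy--Schwarz inequalities, with $\sum_jt_j^2\le\frac43t_0^2$
and \eqref{eq:three}:
\[
\big(\E\|\hat w_J-w^\star\|^2\big)^{1/2}
\le t_0\Big(\sqrt S+2\sqrt{4\mathcal D/3}+\sqrt{4\mathcal E/3}\Big)\le10t_0\sqrt S .
\]
Therefore $\E[F(\hat w_J)-F^\star]\le\E\ip{\hat g_J}{\hat w_J-w^\star}\le20t_0S$.

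Finally, $w\mapsto h(Xw)$ is convex and $L$-smooth, so the proximal gradient step satisfies
$F(w^+)\le F(u)+\frac L2\|u-w_J\|^2$ for every $u$. Take $u=\hat w_J$. We have
$Lt_J^2=T^2\|X\|_F^2\,t_J\le2^Jt_J=t_0$, so the extra term has expectation at most
$\frac12t_0\mathcal E\le t_0S/32$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:con} and~\ref{thm:reg}]
Lemmas~\ref{lem:debc} and~\ref{lem:debr} give the DEB with constant $\chi$. From now on we
use only \textbf{A1}, the DEB and \eqref{eq:ssc}.

Let $S_k$ be the value of $S$ at $(\tilde w^k,\tilde v^k)$. Put $U_k=t_0\,\E S_k$ and
$\Delta_k=F(\tilde w^k)-F^\star$. By \eqref{eq:par}, $t_0\ge2^J/L\ge168/\beta$. All
snapshots lie in $\mathcal L$, so \eqref{eq:ssc} gives
\[
\dist(\tilde w^k,\W^\star)^2/t_0\le(\Delta_k+\epsilon_0)/84 .
\]
Apply Lemma~\ref{lem:epoch} conditionally on the first $k$ epochs. The next snapshot is at
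least as good as $w^+$, so
\[
\E\Delta_{k+1}\le21U_k,\qquad
U_{k+1}\le\frac{21U_k+\epsilon_0}{84}+\frac{U_k}4=\frac{U_k}2+\frac{\epsilon_0}{84}.
\]
By \eqref{eq:coco}, $U_0\le(\Delta_0+\epsilon_0)/84+2^{J+1}\Delta_0$. Induction gives
$U_k\le2^{-k}(2^{J+1}+\frac1{84})\Delta_0+\epsilon_0/42$. Hence
\[
\E\Delta_k\le21U_{k-1}\le2^{-k}\big(84\cdot2^J+\tfrac12\big)\Delta_0+\epsilon_0/2,
\]
which implies \eqref{eq:rate}.

For the smallest admissible parameters, $J+1=O(\log\kappa)$ and
$N\le3n+8\theta\sum_i\|x_i\|$. An epoch takes $(J+1)\lceil7N\rceil$ steps, and
$J+8+\lceil\log_2(\Delta_0/\epsilon)\rceil$ epochs suffice. This is \eqref{eq:cost}. Parts
(a) and (b) follow from Lemma~\ref{lem:level}. For (b) we take $\epsilon_0=\epsilon$ and
$\beta=2\epsilon/R^2$.
\end{proof}

\section{Conclusion}
For separable losses, the complexity of variance-reduced optimization over a polyhedron is
controlled, up to logarithms, by the data and constraint matrices alone. The curvature
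assumption of \cite{gy} serves only to replace one factor $\log(1/\epsilon)$ by the
logarithm of a condition number. We do not know whether this second logarithm can be removed.
It would also be useful to bound the DEB constant for regularizers outside \textbf{B1} and
\textbf{B2}, since Theorem~\ref{thm:reg} would then apply to them.

\newpage
\appendix
\begin{center}\large\textbf{Supplementary Material}\end{center}
Supplement~\ref{app:rem} discusses Theorem~\ref{thm:con}. Supplement~\ref{app:aux} proves the
two auxiliary lemmas used above. Supplement~\ref{app:more} proves Corollary~\ref{cor} and a
lower bound.

\section{Remarks for Theorem~\ref{thm:con}}\label{app:rem}
\begin{itemize}
\item Suppose that the SSC inequality holds on all of $\W$ with modulus $\beta$. By
Remark~\ref{rem:weaker} we may take $\theta=\min\{\chi,2\sqrt{\ell/\beta}\}$. Then
$\theta\sum_i\|x_i\|\le2\sqrt{nL/\beta}$, so \eqref{eq:cost} exceeds the accelerated bound by
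at most logarithmic factors, however large $\chi$ is.

\item If $\W$ is a box or $\R^d$, then $\chi$ is at most the largest spectral norm of the
inverse of a nonsingular square submatrix of $X$. To see this, take $z$ as in \eqref{eq:chi},
supported on a set $I$ of rows of $X$ and on unit vectors for a set $K$ of coordinates. By
independence there is a nonsingular submatrix $X_{I,I'}$ with $I'\cap K=\emptyset$, and
$X_{I,I'}^Tz_I=(A^Tz)_{I'}$. If $X$ is totally unimodular, these inverses have entries in
$\{0,\pm1\}$, so $\chi\le\min\{n,d\}$. In general their entries are bounded by the circuit
imbalance of $X$ augmented with slack columns. Corollary~\ref{cor}(b) is thus linear in this
imbalance and quadratic in the logarithm, whereas the bound of \cite{chtv} is cubic in both.

\item The gain over acceleration can be exponential. Consider logistic regression on $n$ paired
comparisons of $d$ items. Here $h_i(u)=\frac1n\log(1+e^{-u})$, the row $x_i$ is the winner's
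unit vector minus the loser's, and $\W=[-\tau,\tau]^d$ with $\tau\ge1$. The matrix $X$ is
totally unimodular and $L=1/2$. From $\tilde w^0=0$, part (b) gives
$O(nd\log^2(nd\tau/\epsilon))$ steps for every data set. Now suppose that every item is
compared at least once and either always wins or always loses. Then $w^\star$ is a vertex of
$\W$, and the point $w^\star/2$ shows that every SSC modulus satisfies
$\beta\le8e^{-\tau}/(d\tau^2)$. The term $\sqrt{nL/\beta}$ is exponential in $\tau$.

\item The constants $\theta$ and $\beta$ need not be known. Run a copy of the method with
$T=2^a/\|X\|_F$ and $J=2^c$ for each pair of integers $a,c\ge1$. Give it a share of the time
proportional to $(ac)^{-2}$, and keep the best snapshot. This multiplies \eqref{eq:cost} by
$O(\log^2(2+\theta\|X\|_F)\log^2(2+\log\kappa))$.

\item If $\W$ has diameter at most $R$, part (b) with $\theta=\chi$ can be implemented from
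values of $h_i'$ alone. In this case \eqref{eq:ssc} holds on all of $\W$, so $w^+$ may always
be accepted. Replace each $h_i'$ by its piecewise linear interpolant on a grid of mesh
$\varsigma$. This preserves \textbf{A1} and $\chi$, and it changes objective differences on
$\W$ by at most $\ell\varsigma R\sum_i\|x_i\|$. The root $u$ of \eqref{eq:scalar} is then found
exactly, by doubling and bisection, from $O(\log(2+|u|/\varsigma))$ values of $h_i'$.
\end{itemize}

\section{Auxiliary Lemmas}\label{app:aux}
The first lemma is a version of the linear rate in \cite{spdc,spdhg}. We include a proof for
our choice of parameters.

\begin{lemma}\label{lem:inner}
Fix a stage and write $t=t_j$ and $\gamma=\gamma_j$. Problem \eqref{eq:stage} has a unique
saddle point $(\hat w,\hat v)$. Let $V=\|w-\hat w\|^2/t+\gamma\|v-\hat v\|^2$, and let $V_0$ be
its value at the start of the inner loop. After $m$ steps,
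$\E V\le2\alpha^mV_0\le2e^{-7}V_0$.
\end{lemma}
\begin{proof}
Each $Q_i^*$ is finite and smooth, and $P$ is strongly convex. So $P(w)+\sum_iQ_i^*(x_i^Tw)$ has
a unique minimizer $\hat w$, and $\hat v_i=(Q_i^*)'(x_i^T\hat w)$. They satisfy
$-X^T\hat v\in\partial P(\hat w)$ and $x_i^T\hat w\in\partial Q_i(\hat v_i)$.

Write $\bar w=w-\hat w$ and $\bar v=v-\hat v$, and mark the values after one step by a prime.
The loop maintains $\xi=X^Tv$. Define
\[
\Psi=2NV-2\ip{\zeta}{\bar w}+2\eta\|\zeta\|^2 .
\]
Initially $\Psi=2NV_0$. At all times $\Psi\ge NV$, because the last two terms sum to at least
$-\|\bar w\|^2/(2\eta)=-(N-1)\|\bar w\|^2/t$. It is therefore enough to show that
$\E\Psi'\le\alpha\Psi$, conditionally on the current state.

Strong monotonicity of $\partial P$ gives
\[
\ip{(\bar w-\bar w')/\eta-X^T\bar v-\alpha\zeta}{\bar w'}\ge\|\bar w'\|^2/t .
\]
Double this inequality and expand
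$2\ip{\bar w-\bar w'}{\bar w'}=\|\bar w\|^2-\|\bar w'\|^2-\|\bar w'-\bar w\|^2$. Next use
$1/\eta=2\alpha N/t$, $1/\eta+2/t=2N/t$ and
\[
-2\alpha\ip{\zeta}{\bar w'-\bar w}-\|\bar w'-\bar w\|^2/\eta
\le\alpha^2\eta\|\zeta\|^2\le2\alpha\eta\|\zeta\|^2 .
\]
The result is
\begin{equation}\label{eq:primal}
\frac{2N}t\|\bar w'\|^2+2\ip{\bar v}{X\bar w'}
\le\alpha\Big(\frac{2N}t\|\bar w\|^2-2\ip{\zeta}{\bar w}+2\eta\|\zeta\|^2\Big).
\end{equation}

The point $w'$ does not depend on the index drawn in this step. Let $s_i$ be the increment that
$v_i$ receives if $i$ is drawn. Strong monotonicity of $\partial Q_i$ gives
$(x_i^T\bar w'-s_i/\sigma_i)(\bar v_i+s_i)\ge\gamma(\bar v_i+s_i)^2$. Since
$1/\sigma_i+2\gamma=2\gamma Np_i$, this is the same as
\[
2\gamma Np_i\big((\bar v_i+s_i)^2-\bar v_i^2\big)+2\gamma\bar v_i^2+s_i^2/\sigma_i
\le2(\bar v_i+s_i)\,x_i^T\bar w' .
\]
We have $\E\zeta'=\sum_is_ix_i$ and $\E\|\zeta'\|^2=\sum_is_i^2\|x_i\|^2/p_i$. Moreover
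$(N-1)p_i\ge\nu_i-1\ge T\|x_i\|$, so
\[
\frac{2\eta\|x_i\|^2}{p_i}=\frac{\gamma T^2\|x_i\|^2}{(N-1)p_i}\le\gamma(\nu_i-1)
\le\frac1{\sigma_i}.
\]
Summing over $i$ therefore gives
\begin{equation}\label{eq:dual}
\E\big[2\gamma N\|\bar v'\|^2-2\ip{\zeta'}{\bar w'}+2\eta\|\zeta'\|^2\big]
\le2\alpha\gamma N\|\bar v\|^2+2\ip{\bar v}{X\bar w'} .
\end{equation}
Adding \eqref{eq:primal} and \eqref{eq:dual} gives $\E\Psi'\le\alpha\Psi$.
\end{proof}

The second lemma uses Hoffman's bound \cite{hoffman}: the distance from a point to the solution
set of a feasible finite linear system is at most a constant times the norm of its constraint
violation. Part (b) is the argument of \cite[Lemma 1]{gy}, applied on a level set.

\begin{lemma}\label{lem:level}
Assume \textbf{A1}.
(a) Under \textbf{A2}, \textbf{B1} or \textbf{B2}, the function $\dist(\cdot,\W^\star)$ is
bounded on $\mathcal L$.
(b) Under \textbf{SC} and either \textbf{A2} or \textbf{B1}, inequality \eqref{eq:ssc} holds with
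$\epsilon_0=0$ and $\beta$ as in \eqref{eq:beta}.
\end{lemma}
\begin{proof}
Case \textbf{B1} reduces to \textbf{A2}. Indeed, the map $w\mapsto(w,r(w))$ into the epigraph
formulation preserves objective values and does not decrease the distance to the solution set.

(a) Take $w^\star$ and $z^\star$ as in the proof of Lemma~\ref{lem:debc}, and put
\[
B_i(u)=\phi_i(u)-\phi_i(a_i^Tw^\star)-z_i^\star(u-a_i^Tw^\star)\ge0 .
\]
Since $A^Tz^\star=-q$, we have $F(w)-F^\star=\sum_iB_i(a_i^Tw)$. The zero set $I_i$ of $B_i$ is a
nonempty closed interval, and $\W^\star=\{w:a_i^Tw\in I_i\text{ for all }i\}$. By convexity,
$B_i$ tends to $+\infty$ on each side on which $I_i$ is bounded. So $\dist(u,I_i)$ is bounded on
$\{u:B_i(u)\le\Delta_0\}$. Hoffman's bound now gives the claim.

(b) Put $u^\star=Xw^\star$ and $B(u)=h(u)-h(u^\star)-\ip{v^\star}{u-u^\star}$. Under \textbf{SC},
the convex function $B$ has the unique minimizer $u^\star$. Hence $\{u:B(u)\le\Delta_0\}$ is
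compact and convex. Let $\mu$ be a modulus of strong convexity of $h$ on this set. For
$w\in\mathcal L$ write $\Delta=F(w)-F^\star$. By \eqref{eq:coco},
\[
\frac\mu2\|Xw-u^\star\|^2\le B(Xw)\le\Delta\le\Delta_0 .
\]
It follows that $\W^\star=\{w\in\W:Xw=u^\star,\ q^Tw=q^Tw^\star\}$. Moreover
$q^T(w-w^\star)=\Delta-B(Xw)-\ip{v^\star}{Xw-u^\star}$, and the square of this number is at most
$2\Delta^2+2\|v^\star\|^2\|Xw-u^\star\|^2$. By Hoffman's bound,
\[
\dist(w,\W^\star)^2\le\theta_H^2\big(\|Xw-u^\star\|^2+(q^T(w-w^\star))^2\big)
\le2\theta_H^2\Big(\frac{1+2\|v^\star\|^2}\mu+\Delta_0\Big)\Delta .\qedhere
\]
\end{proof}

\section{Proofs of Corollary~\ref{cor} and of a Lower Bound}\label{app:more}
\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $\ell=G^2/\epsilon$, and replace $h$ by its Moreau envelope
$\tilde h(u)=\min_{u'}\{h(u')+\frac\ell2\|u-u'\|^2\}$. This function satisfies \textbf{A1}, is
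$G$-Lipschitz, and obeys $0\le h-\tilde h\le\epsilon/2$. Since
$\tilde h_i^*(s)=h_i^*(s)+s^2/(2\ell)$, a step still needs one scalar proximal map of the
original loss. Apply Theorem~\ref{thm:con}(b) with accuracy $\epsilon/2$, noting that
$\Delta_0\le R(G\|X\|_F+\|q\|)$ and $LR^2/\epsilon=(G\|X\|_FR/\epsilon)^2$.

(b) Take $h(u)=\frac\ell2\|u-y\|^2$ with $\ell=2(\|q\|R+\epsilon)/\epsilon^2$. Then
$F^\star\le\mathrm{OPT}$, and Theorem~\ref{thm:con}(b) yields $w\in\W$ with
\[
\E\big[q^Tw+\tfrac\ell2\|Xw-y\|^2\big]\le\mathrm{OPT}+\epsilon .
\]
Both guarantees follow, because $q^Tw\ge\mathrm{OPT}-\|q\|R$ on $\W$. Feasibility gives
$\Delta_0\le\|q\|R+LR^2/2$. Finally, $LR^2/\epsilon=2(1+\|q\|R/\epsilon)(\|X\|_FR/\epsilon)^2$,
so \eqref{eq:cost} has the stated form.

In both parts, no step is needed if the starting point already has the required accuracy.
\end{proof}

We end by showing that the factor $\chi\sum_i\|x_i\|$ is necessary within a restricted but
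natural class of methods. Take $r=0$ and $\tilde w^0=0$. A \emph{sampling span method} follows a
fixed schedule of two operations. A sampled step costs $1$ and accesses one row at a chosen
point. The row is drawn independently from a fixed distribution $(p_i)$. A full pass costs $n$
and accesses all rows at one point. Row $i$ becomes \emph{active} when it is accessed at a point
with $h_i'(x_i^Tw)\ne0$. All query points and the output must lie in the span of the rows that
are already active. Both Prox-SVRG and MVRG are methods of this kind. The proof is the standard
chain argument, used for finite sums in \cite{xlz}.

\begin{proposition}
Let $k$ divide $n$. There is a least squares problem with $\chi\le k$ and $\|x_i\|\le\sqrt2$ on
which every sampling span method of total cost at most $nk/16$ has expected objective gap at
least $\Delta_0/(4k)$.
\end{proposition}
\begin{proof}
Take $n/k$ blocks of $k$ variables, each with objective
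$\frac12(w_1-1)^2+\frac12\sum_{i=2}^k(w_i-w_{i-1})^2$. Then $F^\star=0$ and $\Delta_0=n/(2k)$.
The matrix is block diagonal with totally unimodular blocks of order $k$, so $\chi\le k$ by the
second remark in Supplement~\ref{app:rem}. Within a block the rows become active in order, at
most one per operation. Until all of them are active we have $w_k=0$, and by Cauchy--Schwarz the
block contributes at least $1/(2k)$ to the objective.

At least half of the blocks have total sampling probability at most $2k/n$. In such a block, at
least $k/2$ rows have $p_i\le4/n$. Call these rows rare. A sampled step activates a rare row of
the block with conditional probability at most $4/n$, and a full pass activates at most one. So
the expected number of active rare rows in the block is at most $(4/n)(nk/16)=k/4$. By Markov's
inequality, the block is unfinished with probability at least $1/2$. The expected gap is
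therefore at least $\frac n{2k}\cdot\frac12\cdot\frac1{2k}=\Delta_0/(4k)$.
\end{proof}

\end{document}
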